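\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\lammin}{\lambda_{\min}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\SLS}{\widehat\Sigma_{\rm LS}}
\newcommand{\St}{\Sigma_{\rm true}}
\newcommand{\Si}{\Sigma_{\rm init}}

\begin{document}

\title{Certified Uncertainty Refinement for Data-Driven LQR: A Short Proof and the Removal of the Initialization Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
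When a linear system is observed through noise and neither its matrices nor the noise covariances are known, a confidence set for the model needs a covariance bound, and a covariance bound needs a set of models. A recursion of H.~Modares alternates between the two. Its main guarantee is that the model, realized-noise, and covariance certificates are nested, contain the truth with prescribed probability, and converge at the instrumental-variable rate. This paper gives a simpler proof of that guarantee, for the same recursion with the same constants. One split into even and odd samples and one Gaussian integral place the true covariance between two matrices computed from the true model. Containment then follows by evaluating each update at that model, and one explicit feasible point gives the covariance rate. No self-normalized martingale theorem, zonotope intersection calculus, or robust-control lemma is invoked. The argument halves the original bound on the failure probability. It also shows that the initialization margin, previously a hypothesis for covariance convergence, follows from the other assumptions.
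\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{controller} designed from data can be certified only as far as the uncertainty left by the data can be bounded. Noisy state measurements complicate this task, because the same noise enters the regressor and the regression error. Delayed instrumental variables (IVs) remove the resulting bias and admit finite-sample error bounds~\cite{Zhang}. Such bounds scale with the noise covariance, which is often unknown as well.

Modares~\cite{PartI} resolves this circularity by refining a model set and a covariance bound in turn, and uses the result for linear quadratic regulator (LQR) synthesis in~\cite{PartII}. The main result of~\cite{PartI} has a finite-sample part, containment and nesting (Theorems~1 and~2 and Lemma~9 there), and a large-data part, convergence at the rate $\sqrt{\log T/T}$ (Lemma~10 and Corollary~1 there). Its proof, the only one we know, writes the noise as a sum of two sequences, whitens them with auxiliary randomness, bounds each under its own filtration, and recombines the bounds. It then constructs an exact constrained-zonotope description of a cover of the model set and controls the residual covariance over that cover.

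The tools used below are classical. Integrating an exponential inequality over its parameter is the method of mixtures~\cite{PLS,APS}; see~\cite{Simpson} for vector outputs. Combining residue classes of time by convexity goes back to Hoeffding~\cite[Sec.~5]{Hoeffding} and is used for lagged forecasts in~\cite{HZ}. Residue classes also appear in confidence sets for bandits with dependent noise~\cite{Abeles} and, closest to our setting, in IV bounds with known covariances~\cite{MCM}. Our contributions concern the proof of the result of~\cite{PartI}:
\begin{itemize}
\item \emph{One noise argument.} The parity split that~\cite{PartI} uses for the second moment also gives its IV bound, in a few lines and at half the failure probability. The noise is never decomposed.
\item \emph{Verification at one model.} Containment needs only one coefficient vector representing the true model, so the geometry of the cover drops out. The rate follows by inflating the residual covariance of that same model.
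\item \emph{No initialization margin.} The identity that validates the initial certificate leaves an explicit positive slack, which supplies the margin assumed in~\cite[Cor.~1]{PartI}.
\end{itemize}
The finite-sample proof uses only elementary probability and linear algebra. The rates use one Gaussian singular-value inequality, which~\cite{PartI} also needs. We do not revisit the supplementary results of~\cite{PartI} on refinement gains, separate noise bounds, and model testing.

\textit{Notation:} The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ stand for the spectral, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\preceq$ for the semidefinite order. Square roots are symmetric, and $\col(\cdot)$ stacks its arguments.

\section{Problem Formulation and Standing Assumptions}
This section restates the construction of~\cite{PartI} in lighter notation.

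\subsection{System Model and Assumptions}
The plant has state $x_k\in\R^n$ and input $u_k\in\R^m$, and obeys
\begin{align}
x_{k+1}=A^\star x_k+B^\star u_k+\omega_k,\quad y_k=x_k+\upsilon_k .
\label{eq:sys}
\end{align}
Put $d:=n+m$ and $\theta^\star:=[A^\star\ B^\star]\in\R^{n\times d}$.

\begin{assumption}\label{as:noise}
The vectors $\omega_k\sim\mathcal N(0,W)$ and $\upsilon_k\sim\mathcal N(0,V)$, $k\ge0$, are all independent. The matrices $W\succ0$ and $V\succeq0$ are unknown.
\end{assumption}

\begin{assumption}\label{as:prior}
A zonotope $\mathcal M:=\{C+\sum_{p=1}^q\nu_pG_p:\|\nu\|_\infty\le1\}$ containing $\theta^\star$ is given.
\end{assumption}

With $\phi_k:=\col(y_k,u_k)$, the regression error is
\begin{align}
\tilde w_k:=y_{k+1}-\theta^\star\phi_k=\omega_k+\upsilon_{k+1}-A^\star\upsilon_k ,
\label{eq:eff}
\end{align}
and its covariance is $\St:=W+V+A^\star VA^{\star\top}\succ0$. Fix instruments $\psi_k^{(i)}\in\R^d$, $i=1,\ldots,N_\psi$, for instance $\psi_k^{(1)}=\col(y_{k-1},u_k)$. Let $Y_1$, $\Phi$, $\Psi_i$ and $\Wt^\star$ have the columns $y_{k+1}$, $\phi_k$, $\psi_k^{(i)}$ and $\tilde w_k$ for $0\le k<T$, where $T\ge2n$.

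\begin{assumption}\label{as:rank}
Every $\bar\Phi_i:=T^{-1}\Phi\Psi_i^\top$ is invertible. In particular, $Q:=T^{-1}\Phi\Phi^\top\succ0$.
\end{assumption}

\begin{assumption}\label{as:exo}
The initial data ($x_0$ and $L$ presamples), an excitation sequence $\{e_k\}$, and the noise sequence are mutually independent. The vectors $u_k$ and $\psi_k^{(i)}$ are measurable functions of $(y_{-L:k-1},u_{-L:k-1},e_{-L:k})$.
\end{assumption}

\subsection{Model and Noise Sets}
Choose $\lambda>0$, levels $\delta_c,\delta_s\in(0,1)$, and $\delta_{s,i}>0$ with sum $\delta_s$. Define
\begin{align}
U_i&:=\lambda I_d+\Psi_i\Psi_i^\top,\qquad
D_i:=\tfrac{\sqrt2\,\gamma_i}{T}U_i^{1/2},\nonumber\\
\gamma_i&:=\big[n\log(\lambda^{-d}\det U_i)+2\log(2/\delta_{s,i})\big]^{1/2}.
\label{eq:D}
\end{align}
For $t\ge n$, let $\Xi_t\in\R^{n\times t}$ have independent $\mathcal N(0,1)$ entries. Let $\ell_t$ be the largest number with
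\[
\Prob\big[\lammin(\Xi_t\Xi_t^\top)<t\ell_t\big]\le\delta_c/4 .
\]
It exists by left continuity, and it is positive because $\Xi_t$ has full row rank almost surely. With $T_0:=\lceil T/2\rceil$ and $T_1:=\lfloor T/2\rfloor$, set $\alpha_T:=(T_0\ell_{T_0}+T_1\ell_{T_1})/T$.

A model $\theta$ determines a residual and its moments,
\begin{align*}
\Wt(\theta)&:=Y_1-\theta\Phi,&
\Sh(\theta)&:=T^{-1}\Wt(\theta)\Wt(\theta)^\top,\\
N_i(\theta)&:=T^{-1}\Wt(\theta)\Psi_i^\top,&
R_i(\theta)&:=N_i(\theta)D_i^{-1}.
\end{align*}
Thus $\Wt(\theta^\star)=\Wt^\star$, and we write $\Sh^\star:=\Sh(\theta^\star)$. The refined model set of a certificate $\Sigma\succ0$ is
\begin{align}
\Theta(\Sigma):=\{\theta\in\mathcal M:\ R_i(\theta)R_i(\theta)^\top\preceq\Sigma\ \text{for all } i\},
\label{eq:Theta}
\end{align}
and the refined noise set is $\Wt(\Theta(\Sigma))$.

The IV and least-squares estimates are $\hat\theta_i:=T^{-1}Y_1\Psi_i^\top\bar\Phi_i^{-1}$ and $\theta_{\rm LS}:=T^{-1}Y_1\Phi^\top Q^{-1}$. Abbreviate
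\begin{align*}
\SLS&:=\Sh(\theta_{\rm LS}),& Z(\theta)&:=(\theta_{\rm LS}-\theta)Q^{1/2},\\
Z_i&:=Z(\hat\theta_i),& J_i&:=D_i\bar\Phi_i^{-1}Q^{1/2}.
\end{align*}
Substitution and the normal equation $\Wt(\theta_{\rm LS})\Phi^\top=0$ give
\begin{gather}
N_i(\theta)=(\hat\theta_i-\theta)\bar\Phi_i,\qquad
Z(\theta)=Z_i+R_i(\theta)J_i,\label{eq:affine}\\
\Sh(\theta)=\SLS+Z(\theta)Z(\theta)^\top.\label{eq:pyth}
\end{gather}

\begin{remark}\label{rem:algebra}
The algebraic assertions of \cite[Thm.~1]{PartI} can be read from these formulas. Each constraint in \eqref{eq:Theta} says $\|\Sigma^{-1/2}(\hat\theta_i-\theta)\bar\Phi_iD_i^{-1}\|_2\le1$, so $\Theta(\Sigma)$ is convex and compact. The constraints involve $\theta$ only through $\Wt(\theta)$, and this map is injective since $Q\succ0$. Hence, refined models and refined noise sequences are in bijection. If $\bar\Phi_1G_K=\col(I_n,K)$, the closed-loop matrix of $\theta$ under the gain $K$ is $\theta\bar\Phi_1G_K=(T^{-1}Y_1\Psi_1^\top-N_1(\theta))G_K$.
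\end{remark}

\subsection{Covariance Updates}
Let $\mu:=\sum_p\|G_pQ^{1/2}\|_2$, $\sigma_0:=\|\Sh(C)\|_2^{1/2}$ and $\varepsilon_0:=\mu/\sigma_0$. The initial certificate is
\begin{align}
\Si:=\alpha_T^{-1}\big[(1+\varepsilon_0)\Sh(C)+(1+\varepsilon_0^{-1})\mu^2I_n\big].
\label{eq:init}
\end{align}
Here $\sigma_0>0$ almost surely, since $W\succ0$. As in~\cite{PartI}, the formula presupposes $\mu>0$, that is, a prior with more than one point.

Given $\Sigma\succ0$, a symmetric matrix $\Gamma$ is a \emph{candidate at $\Sigma$} if it is of one of the following three types.

\emph{(C1) Zonotope candidate.} For an orthonormal basis $\{E_s\}$ of $\R^{n\times d}$, put
\[
w_s:=\|\Sigma^{1/2}E_s(D_1\bar\Phi_1^{-1})^\top\|_*,\quad
\vartheta(\zeta):=\hat\theta_1+\sum_s\zeta_sw_sE_s .
\]
Take finitely many cuts $\langle L_r,\theta\rangle\le h_r$ that hold on $\Theta(\Sigma)$, as those of~\cite{PartI} do, and let $2\eta_r:=h_r-\min_{\|\zeta\|_\infty\le1}\langle L_r,\vartheta(\zeta)\rangle$. In the variable $\chi:=\col(\zeta,\xi,\nu)$, write $\mathcal A\chi=b$ for the linear system
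\begin{align}
\begin{aligned}
\langle L_r,\vartheta(\zeta)\rangle+\eta_r(1+\xi_r)&=h_r\quad\text{for all }r,\\
\vartheta(\zeta)&=C+\textstyle\sum_p\nu_pG_p,
\end{aligned}
\label{eq:linear}
\end{align}
whose second line is expanded in the basis $\{E_s\}$. Let
\[
F(\Gamma,\theta):=\begin{bmatrix}\Gamma-\SLS&Z(\theta)\\Z(\theta)^\top&I_d\end{bmatrix},
\]
and define $F_0(\Gamma)$ and $F_l$ by $F(\Gamma,\vartheta(\zeta))=F_0(\Gamma)+\sum_{l\ge1}\chi_lF_l$. The requirement is that symmetric $M_k$ and $X_l$ exist with
\begin{align}
\begin{aligned}
&F_0(\Gamma)+\textstyle\sum_kb_kM_k\succeq\sum_lX_l,\\
&X_l\succeq\pm\big(F_l-\textstyle\sum_k\mathcal A_{kl}M_k\big)\quad\text{for all }l\ge1 .
\end{aligned}
\label{eq:C1}
\end{align}
For a weight $H\succ0$, the semidefinite program (SDP) of \cite[Thm.~2]{PartI} is
\begin{align}
\min\ \tr(H\Gamma)\quad\text{subject to \eqref{eq:C1} and }\Gamma\preceq\alpha_T\Sigma .
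\label{eq:SDP}
\end{align}

\emph{(C2) Closed-form candidate.} For some $i$ and some $\tau>\|J_i\|_2^2$,
\[
\Gamma=\SLS+\tau\Sigma+Z_i\Pi^{-1}Z_i^\top,\quad \Pi:=I_d-\tau^{-1}J_i^\top J_i .
\]

\emph{(C3) Multi-instrument candidate.} With $P_i:=(J_i^\top J_i)^{-1}$, there are $a_i\ge0$ such that
\begin{align}
\begin{bmatrix}\Gamma-\SLS&0\\0&-I_d\end{bmatrix}\succeq
\sum_ia_i\begin{bmatrix}\Sigma-Z_iP_iZ_i^\top&Z_iP_i\\P_iZ_i^\top&-P_i\end{bmatrix}.
\label{eq:C3}
\end{align}

Algorithm~\ref{alg} leaves the choice among the candidates free, and any choice may depend on the data. It therefore includes the selection and stopping rules of~\cite{PartI}.

\begin{algorithm}[t]
\caption{Refinement Recursion of~\cite{PartI}}
\label{alg}
\textbf{Initialize:} $\Sigma^{(0)}\succ0$, by default $\Si$.

\textbf{For} $j=0,1,\ldots$, as long as $\Sigma^{(j)}\succ0$:

1) \emph{Sets.} Put $\Theta^{(j)}:=\Theta(\Sigma^{(j)})$ and $\mathcal W^{(j)}:=\Wt(\Theta^{(j)})$.

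2) \emph{Update.} Either accept a candidate $\Gamma\preceq\alpha_T\Sigma^{(j)}$ at $\Sigma^{(j)}$ and put $\Sigma^{(j+1)}:=\alpha_T^{-1}\Gamma$, or keep $\Sigma^{(j+1)}:=\Sigma^{(j)}$.
\end{algorithm}

\section{Containment, Nesting, and Convergence}
Let $\mathcal E$ be the event that
\begin{align}
R_i(\theta^\star)R_i(\theta^\star)^\top\preceq\St\preceq\alpha_T^{-1}\Sh^\star
\quad\text{for all }i .
\label{eq:chain}
\end{align}
These inequalities hold on the confidence event $\mathcal E_{\rm all}$ of~\cite{PartI}, where they are combined in Proposition~2. Anything proved on $\mathcal E$ therefore holds on $\mathcal E_{\rm all}$ too. The left inequality turns a valid covariance into a valid model set, and the right one turns a valid model set into a valid covariance.

\subsection{Noise Certificates from One Parity Split}
The regression error at time $k$ is independent of the noises that precede time $k$, and it is determined by those that precede time $k+2$. The next lemma needs nothing more.

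\begin{lemma}\label{lem:mix}
Let $\{\mathcal G_k\}$ be a filtration. Let $\psi_k\in\R^d$ be $\mathcal G_k$-measurable, and let $g_k\sim\mathcal N(0,I_n)$ be independent of $\mathcal G_k$ and $\mathcal G_{k+2}$-measurable. For $\lambda>0$, put $S:=\sum_{k<T}g_k\psi_k^\top$ and $U:=\lambda I_d+\sum_{k<T}\psi_k\psi_k^\top$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\|SU^{-1/2}\|_F^2\le2n\log(\lambda^{-d}\det U)+4\log(1/\delta).
\label{eq:mix}
\end{align}
\end{lemma}

\begin{proof}
Fix $\Lambda\in\R^{n\times d}$ and let
\[
f_k:=\exp\big(2g_k^\top\Lambda\psi_k-2\|\Lambda\psi_k\|_2^2\big).
\]
Then $\E[f_k\mid\mathcal G_k]=1$, and $f_{k-2},f_{k-4},\ldots$ are $\mathcal G_k$-measurable. By successive conditioning, the product of the $f_k$ over even $k<T$ has mean one, and so does the product over odd $k<T$. The geometric mean of the two products is at most their average, so its expectation is at most one. Multiplied by $e^{-\lambda\|\Lambda\|_F^2}$, this reads
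\[
\E\exp\big(\langle\Lambda,S\rangle-\|\Lambda U^{1/2}\|_F^2\big)\le\exp\big(-\lambda\|\Lambda\|_F^2\big).
\]
Integrate over $\Lambda\in\R^{n\times d}$, using Tonelli's theorem. Both integrals are Gaussian. Completing the square and canceling $\pi^{nd/2}$ gives
\[
\E\Big[(\det U)^{-n/2}\exp\big(\tfrac14\|SU^{-1/2}\|_F^2\big)\Big]\le\lambda^{-nd/2}.
\]
Markov's inequality now yields \eqref{eq:mix}.
\end{proof}

\begin{lemma}\label{lem:event}
Under Assumptions~\ref{as:noise} and~\ref{as:exo}, $\Prob(\mathcal E)\ge1-(\delta_c+\delta_s)/2$.
\end{lemma}

\begin{proof}
Let $\mathcal G_k$ be generated by the initial data, the whole excitation, and $(\omega_t,\upsilon_t)_{0\le t<k}$. By induction in \eqref{eq:sys}, the vectors $x_k$, $y_{k-1}$, $u_k$ and $\psi_k^{(i)}$ are $\mathcal G_k$-measurable. By \eqref{eq:eff}, $g_k:=\St^{-1/2}\tilde w_k$ meets the hypotheses of Lemma~\ref{lem:mix}.

For instrument $i$ and $\delta=\delta_{s,i}/2$, the right side of \eqref{eq:mix} is $2\gamma_i^2$, and $SU^{-1/2}=\sqrt2\,\gamma_i\St^{-1/2}R_i(\theta^\star)$. Hence, $\|\St^{-1/2}R_i(\theta^\star)\|_F\le1$ for all $i$, except with probability at most $\delta_s/2$. This gives the left half of \eqref{eq:chain}.

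The $g_k$ of one parity are independent. By the definition of $\ell_t$, their two sums of outer products dominate $T_0\ell_{T_0}I_n$ and $T_1\ell_{T_1}I_n$, except with probability at most $\delta_c/2$. Adding them gives $\sum_{k<T}g_kg_k^\top\succeq T\alpha_TI_n$, which is the right half.
\end{proof}

\subsection{Covariance Envelopes at a Single Model}
The remaining finite-sample step is deterministic and concerns one model at a time.

\begin{lemma}\label{lem:env}
Let Assumption~\ref{as:rank} hold.
\begin{enumerate}
\item[(i)] If $\theta\in\mathcal M$, then $\Sh(\theta)+\varepsilon_0\SLS\preceq\alpha_T\Si$.
\item[(ii)] If $\theta\in\Theta(\Sigma)$, then $\Sh(\theta)\preceq\Gamma$ for every candidate $\Gamma$ at $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).} Let $\Delta:=\theta-C$. The map $\Sh$ is quadratic, and the terms linear in $\Delta$ cancel in
\begin{multline*}
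\Sh(C+\Delta)+\varepsilon_0\Sh(C-\varepsilon_0^{-1}\Delta)\\
=(1+\varepsilon_0)\Sh(C)+(1+\varepsilon_0^{-1})\Delta Q\Delta^\top .
\end{multline*}
Use $\Sh(\cdot)\succeq\SLS$ for the second term on the left, and $\|\Delta Q^{1/2}\|_2\le\mu$ on the right.

\emph{Part (ii).} Write $Z:=Z(\theta)$ and $R_i:=R_i(\theta)$.

For (C1), we first solve \eqref{eq:linear} with $\|\chi\|_\infty\le1$ and $\vartheta(\zeta)=\theta$. By \eqref{eq:affine}, $\hat\theta_1-\theta=R_1D_1\bar\Phi_1^{-1}$, so
\[
|\langle E_s,\hat\theta_1-\theta\rangle|\le w_s\|\Sigma^{-1/2}R_1\|_2\le w_s .
\]
This provides $\zeta$. The slack $h_r-\langle L_r,\theta\rangle$ then lies in $[0,2\eta_r]$, which provides $\xi_r$, and $\theta\in\mathcal M$ provides $\nu$. Since $\mathcal A\chi=b$,
\begin{align*}
F(\Gamma,\theta)={}&\Big[F_0(\Gamma)+\sum_kb_kM_k\Big]\\
&+\sum_l\chi_l\Big[F_l-\sum_k\mathcal A_{kl}M_k\Big].
\end{align*}
By \eqref{eq:C1}, the first bracket dominates $\sum_lX_l$ and the $l$th summand dominates $-X_l$. So $F(\Gamma,\theta)\succeq0$, and its Schur complement is $\Gamma-\Sh(\theta)$ by \eqref{eq:pyth}.

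For (C2), the second identity in \eqref{eq:affine} factors as
\[
Z=\begin{bmatrix}Z_i\Pi^{-1/2}&\tau^{1/2}R_i\end{bmatrix}
\begin{bmatrix}\Pi^{1/2}\\\tau^{-1/2}J_i\end{bmatrix}.
\]
The right factor has orthonormal columns, so $ZZ^\top\preceq Z_i\Pi^{-1}Z_i^\top+\tau R_iR_i^\top\preceq\Gamma-\SLS$.

For (C3), note that $(Z-Z_i)P_i(Z-Z_i)^\top=R_iR_i^\top$. Congruence of \eqref{eq:C3} by $[I_n\ \,Z]$ thus gives $\Gamma-\Sh(\theta)\succeq\sum_ia_i(\Sigma-R_iR_i^\top)\succeq0$.
\end{proof}

\subsection{Finite- and Large-Data Guarantees}
Together with Remark~\ref{rem:algebra}, the following theorem contains Theorems~1 and~2 and Lemma~9 of~\cite{PartI}. The probability guaranteed there is $1-(\delta_c+\delta_s)$.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:noise}--\ref{as:exo} hold. On the event $\mathcal E$, whose probability is at least $1-(\delta_c+\delta_s)/2$, one has $\St\preceq\Si$, and every run of Algorithm~\ref{alg} from any $\Sigma^{(0)}\succeq\St$ satisfies, for all $j\ge0$,
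\begin{gather*}
\St\preceq\Sigma^{(j+1)}\preceq\Sigma^{(j)},\\
\theta^\star\in\Theta^{(j+1)}\subseteq\Theta^{(j)},\qquad
\Wt^\star\in\mathcal W^{(j+1)}\subseteq\mathcal W^{(j)}.
\end{gather*}
Moreover, $\Sigma^{(j)}$ has a limit $\Sigma^{(\infty)}\succeq\St$, and $\bigcap_j\Theta^{(j)}=\Theta(\Sigma^{(\infty)})$ is a compact convex set containing $\theta^\star$.
\end{theorem}

\begin{proof}
The probability is given by Lemma~\ref{lem:event}. By \eqref{eq:chain} and Lemma~\ref{lem:env}(i), $\St\preceq\alpha_T^{-1}\Sh^\star\preceq\Si$.

Suppose that $\St\preceq\Sigma^{(j)}$. The left half of \eqref{eq:chain} gives $\theta^\star\in\Theta^{(j)}$. The right half and Lemma~\ref{lem:env}(ii) then give
\[
\St\preceq\alpha_T^{-1}\Sh^\star\preceq\alpha_T^{-1}\Gamma
\]
for every candidate $\Gamma$ at $\Sigma^{(j)}$. Hence $\St\preceq\Sigma^{(j+1)}$, and containment follows by induction. The matrices $\Sigma^{(j)}$ decrease by the acceptance rule, and \eqref{eq:Theta} is monotone in $\Sigma$, so the sets are nested. Finally, a decreasing sequence of symmetric matrices that is bounded below converges, and the inequalities in \eqref{eq:Theta} pass to its limit.
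\end{proof}

For the rates, the system, the prior, $\lambda$ and $H$ stay fixed while $T$ grows. Put $r_T:=\sqrt{\log T/T}$.

\begin{assumption}\label{as:large}
As $T\to\infty$, the matrices $\bar\Phi_1$, $Q$ and $T^{-1}U_1$ converge in probability to invertible limits. The levels $\delta_c$ and $\delta_s$ tend to zero, with $\log(1/\delta_c)+\log(1/\delta_{s,1})=O(\log T)$.
\end{assumption}

We call the first step \emph{optimal} if, whenever \eqref{eq:SDP} is feasible at $\Sigma^{(0)}$, it accepts a candidate whose cost $\tr(H\Gamma)$ is at most the optimal value. The rule of~\cite{PartI}, which solves the SDP and takes the cheapest admissible candidate, has this property. The next theorem contains Lemma~10 and Corollary~1 of~\cite{PartI}.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:noise}--\ref{as:large} hold and $\Sigma^{(0)}=\Si$. Then $\Prob(\mathcal E)\to1$, and:
\begin{enumerate}
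\item[(i)] Both $\|\theta-\theta^\star\|_2$ and $\|N_1(\theta)-N_1(\theta^\star)\|_2$ are $\OP(r_T)$, uniformly over $j\ge0$ and $\theta\in\Theta^{(j)}$.
\item[(ii)] Suppose that the first step is optimal and that, for some $c_0>0$,
\begin{align}
\Prob\big[\alpha_T\Si-\Sh^\star\succeq c_0I_n\big]\to1 .
\label{eq:margin}
\end{align}
Then $\sup_{1\le j\le\infty}\|\Sigma^{(j)}-\St\|_2=\OP(r_T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:event}, $\Prob(\mathcal E)\to1$, so we may work on $\mathcal E$. We have
\begin{align}
\Sh^\star=\St+\OP(T^{-1/2}),\qquad \alpha_T^{-1}\le1+O(r_T).
\label{eq:basic}
\end{align}
The first relation is Chebyshev's inequality on each parity class. The second follows by taking $s^2=2\log(4/\delta_c)$ in the bound \cite[Thm.~II.13]{DS}
\[
\Prob\big[\sigma_{\min}(\Xi_t)\le\sqrt t-\sqrt n-s\big]\le e^{-s^2/2},\quad t\ge n,\ s>0 .
\]

Form (C1) at $\Sigma=\Si$. Both parts are governed by
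\[
\rho:=\sum_{l\ge1}\|F_l\|_2=\sum_sw_s\|E_sQ^{1/2}\|_2 .
\]
The triangle inequality for $\Wt(C)=\Wt^\star+(\theta^\star-C)\Phi$ gives
\begin{align}
\sigma_0\le\|\Sh^\star\|_2^{1/2}+\mu ,
\label{eq:sigma0}
\end{align}
so $\|\Si\|_2=(\sigma_0+\mu)^2/\alpha_T=\OP(1)$. By \eqref{eq:D} and Assumption~\ref{as:large}, $\|D_1\bar\Phi_1^{-1}\|_2=\OP(r_T)$. Hence $\rho=\OP(r_T)$. In the proof of Lemma~\ref{lem:env}, each $\theta\in\Theta^{(0)}$ was written as $\vartheta(\zeta)$ with $\|\zeta\|_\infty\le1$. Therefore,
\begin{align}
\|F(\Gamma,\theta)-F_0(\Gamma)\|_2=\|(\theta-\hat\theta_1)Q^{1/2}\|_2\le\rho .
\label{eq:rho}
\end{align}

\emph{Part (i).} Both $\theta$ and $\theta^\star$ lie in $\Theta^{(0)}$, so $\|\theta-\theta^\star\|_2\le2\rho\|Q^{-1/2}\|_2$ by \eqref{eq:rho}. Also, $N_1(\theta)-N_1(\theta^\star)=(\theta^\star-\theta)\bar\Phi_1$.

\emph{Part (ii).} Let $\kappa:=2\rho+4\rho\|\Sh^\star\|_2=\OP(r_T)$, and try
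\[
\Gamma':=\Sh^\star+\kappa I_n,\qquad M_k:=0,\qquad X_l:=\|F_l\|_2I
\]
in \eqref{eq:SDP}. With probability tending to one, $\rho\le1/4$ and, by \eqref{eq:margin}, $\Gamma'\preceq\alpha_T\Si$. The second line of \eqref{eq:C1} is clear. For the first, \eqref{eq:rho} gives, with $Z:=Z(\theta^\star)$,
\begin{align*}
F_0(\Gamma')-\rho I&\succeq F(\Gamma',\theta^\star)-2\rho I\\
&=\begin{bmatrix}ZZ^\top+4\rho\|\Sh^\star\|_2I_n&Z\\Z^\top&(1-2\rho)I_d\end{bmatrix}\succeq0 .
\end{align*}
The last step is a Schur complement, using $(1-2\rho)^{-1}\le1+4\rho$ and $ZZ^\top\preceq\Sh^\star$. Thus $\Gamma'$ is feasible, and the accepted $\Gamma$ satisfies $\tr(H(\Gamma-\Sh^\star))\le\kappa\tr H$. Since $\Gamma-\Sh^\star\succeq0$ by Lemma~\ref{lem:env}(ii),
\begin{align}
\Gamma\preceq\Sh^\star+\frac{\tr H}{\lammin(H)}\,\kappa I_n .
\label{eq:accepted}
\end{align}
Theorem~\ref{thm:finite} and \eqref{eq:basic} now give, for all $1\le j\le\infty$,
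\[
\St\preceq\Sigma^{(j)}\preceq\alpha_T^{-1}\Gamma\preceq\St+\OP(r_T)I_n .\qedhere
\]
\end{proof}

\begin{remark}
The implementation in~\cite{PartI} accepts only $\Gamma\preceq\alpha_T\Sigma^{(j)}-\varepsilon_{\rm num}I_n$, with a solver tolerance that its convergence proof treats as zero. Theorems~\ref{thm:finite} and~\ref{thm:rate}(i) cover every tolerance. Part~(ii) persists for $\varepsilon_{\rm num}<c_0$, because the SDP minimizer also obeys \eqref{eq:accepted} and so passes this test with probability tending to one.
\end{remark}

\begin{remark}
The proof of the main result of~\cite{PartI} is now complete. It differs from the original in four places.
\begin{enumerate}
\item[(a)] Lemma~\ref{lem:mix} replaces the noise decomposition, auxiliary Gaussian sequences, two filtrations, imported martingale theorem, and contraction factorizations of \cite[Lem.~4]{PartI}.
\item[(b)] One solution of \eqref{eq:linear} replaces the exact hull, halfspace, and intersection representations of \cite[Lems.~7 and~8]{PartI}. The guarantee does not need their exactness.
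\item[(c)] A one-line factorization proves the only direction of Petersen's lemma~\cite{Petersen} that (C2) needs.
\item[(d)] The point $\Gamma'$ is built at $\theta^\star$ instead of at the center of the cover, so no perturbation estimate for $\Sh(\cdot)$ is needed. The upper Wishart quantiles are not used either.
\end{enumerate}
From~\cite{PartI} we have kept the lower second-moment bound, the identity \eqref{eq:pyth}, the multiplier computations for (C1) and (C3), and the choice of $M_k,X_l$ with the trace comparison in Theorem~\ref{thm:rate}. The slack matrices $X_l$ are those of the matrix-cube relaxation~\cite{BTN}.
\end{remark}

\subsection{Removal of the Initialization Margin}
Condition \eqref{eq:margin} is a hypothesis in~\cite{PartI}, and it involves the unobserved noise. The slack $\varepsilon_0\SLS$ in Lemma~\ref{lem:env}(i) makes it unnecessary, because least squares cannot fit the process noise.

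\begin{proposition}\label{prop:margin}
Let Assumptions~\ref{as:noise}--\ref{as:large} hold, let $Q_\infty$ be the limit of $Q$, and put $\mu_\infty:=\sum_p\|G_pQ_\infty^{1/2}\|_2>0$. Then \eqref{eq:margin} holds whenever
\[
0<c_0<\frac{\mu_\infty\,\lammin(W)}{\mu_\infty+\|\St\|_2^{1/2}} .
\]
In particular, Theorem~\ref{thm:rate}(ii) needs only an optimal first step.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:env}(i) and \eqref{eq:sigma0},
\[
\alpha_T\Si-\Sh^\star\succeq\frac{\mu}{\mu+\|\Sh^\star\|_2^{1/2}}\,\SLS .
\]
It thus suffices to show that $\SLS\succeq W-o_{\Prob}(1)I_n$. All limits below are in probability. Let $\Omega:=[\omega_0\ \cdots\ \omega_{T-1}]$. Apply Lemma~\ref{lem:mix} to $W^{-1/2}\omega_k$ and $\phi_k$, with $\lambda=1$, $\delta=1/T$, and the filtration of Lemma~\ref{lem:event} enlarged by $\upsilon_k$ at time $k$. This gives $T^{-1}\Phi\Omega^\top\to0$. The law of large numbers on each parity class gives $T^{-1}\Wt^\star\Omega^\top\to W$ and $T^{-1}\Omega\Omega^\top\to W$. Now
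\[
\Wt(\theta_{\rm LS})=\Wt^\star-Z(\theta^\star)Q^{-1/2}\Phi ,
\]
and $Z(\theta^\star)=\OP(1)$ by \eqref{eq:pyth}. Hence $T^{-1}\Wt(\theta_{\rm LS})\Omega^\top\to W$, and
\begin{align*}
0&\preceq T^{-1}\big(\Wt(\theta_{\rm LS})-\Omega\big)\big(\Wt(\theta_{\rm LS})-\Omega\big)^\top\\
&=\SLS-W+o_{\Prob}(1).\qedhere
\end{align*}
\end{proof}

\section{Conclusion}
The guarantees of the refinement recursion of~\cite{PartI} rest on the two inequalities \eqref{eq:chain} at the true model. Both come from separating even and odd samples. Once they hold, containment is an induction over the updates, and the covariance rate comes from one feasible point of the first SDP. The recursion is unchanged, so its certificates can be used as before, now with half the failure bound and without assuming an initialization margin.

\end{document}
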